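# Sharp Conditions for Rate Encoding in One-Dimensional Wasserstein Distances with Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang et al. (2026) showed that the expected Wasserstein distance between the first $N$ spikes of two Poisson processes is smallest at equal rates, provided that the harmonic mean of the rates is fixed. We determine how far this statement can be strengthened. Replace the harmonic mean by the power mean of order $-r$, so that a larger $r$ gives a stronger inequality. Equal rates remain optimal if and only if $r\le(6N+9)/5$, and we obtain the exact threshold for every $p$-Wasserstein cost. For the $k$-th pair of spikes, equal rates minimize every tail probability of the distance if and only if $r\le 2k-1$. Allowing an arbitrary support shift lowers the threshold for the expected distance to $(8/15+o(1))N$. For rates that vary over $J$ pieces it is $1+\Theta(N/J^2)$. For arbitrary time-varying rates the harmonic-mean statement still holds and is the best possible.

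## 1 Introduction

The Wasserstein distance compares two samples by the cost of moving one onto the other. It responds directly to a difference in support. Its response to a difference in rate is harder to read at finite sample size, because two samples from the same source are already a positive distance apart, and this baseline itself depends on the rate.

Jang et al. (2026, Proposition 3.1) studied the question for Poisson processes with constant rates $\lambda_1,\lambda_2$. They computed the expected distance between the $k$-th spikes and found that it is minimized at $\lambda_1=\lambda_2$ when the harmonic mean of the rates is fixed. By scaling, this amounts to the case $r=1$ of the inequality

$$
\mathbb E[W(\hat\mu_N,\hat\nu_N)]\ \ge\ \frac{C_{N,1}}{H_r(\lambda_1,\lambda_2)},\qquad H_r(\lambda_1,\lambda_2)=\Big(\frac{\lambda_1^{-r}+\lambda_2^{-r}}2\Big)^{-1/r},\tag{1}
$$

and of its analogue for each spike. Here $C_{N,1}$ is the expected distance at unit rates. As $r$ grows, $H_r$ decreases to $\min(\lambda_1,\lambda_2)$ and (1) becomes stronger. The case $r=\infty$ would say that, for a fixed $\lambda_1$, the best $\lambda_2$ is $\lambda_1$ itself. The largest admissible $r$ therefore measures how well the distance identifies a rate.

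In this paper we find that exponent exactly. We then follow it as the conclusion is strengthened to stochastic order and as the model is enlarged to shifted and time-varying rates. For the 1-Wasserstein distance the results are:

| Rates | Quantity minimized by equal rates | Threshold for $r$ |
|---|---|---|
| Constant | Expected Wasserstein distance | $(6N+9)/5$ |
| Constant | Expected distance of the $k$-th spikes | $2k+1$ |
| Constant | All tails of the distance of the $k$-th spikes | $2k-1$ |
| Constant | All tails of the Wasserstein distance | $1$ |
| Constant, any shift | Expected Wasserstein distance | $(8/15+o(1))N$ |
| $J$ pieces, any shift | Expected Wasserstein distance | $1+\Theta(N/J^2)$ |
| Arbitrary | Expected Wasserstein distance | $1$ |

Earlier work on these distances mostly provides formulas. Kranakis (2014) and Kapelko (2015) treat equal rates, and D'Achille and Liu (2022) compute the quadratic cost for uniform samples on two intervals. For unequal rates, the difference of the $k$-th spikes has a variance-gamma law, whose absolute moments are known (Gaunt 2023; Gaunt and Sutcliffe 2026). We claim no novelty for such formulas.

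Among inequalities, the closest are the peakedness comparisons for a fixed sum of weights (Proschan 1965; Olkin and Tong 1988), the stochastic comparisons of positively weighted sums in Yu (2011), and the sharp moment bounds for exponential sums of fixed variance (Brazitikos and Pandis 2025; Brazitikos, Tang, and Tkocz 2026). To our knowledge, the thresholds above that grow with $k$ or $N$ are new. The two rows with threshold $1$ follow from classical symmetrization arguments, and they mark where the improvement stops.

Section 2 fixes notation, Section 3 states the results, and Section 4 checks them in two explicit cases. All proofs are in Appendix A.

## 2 Background

Let $\hat\mu_N$ and $\hat\nu_N$ be the empirical distributions of $x_1<\dots<x_N$ and $y_1<\dots<y_N$. For real $p\ge1$ the ordered matching is optimal (Bobkov and Ledoux 2019), so

$$
W_p^p(\hat\mu_N,\hat\nu_N)=\frac1N\sum_{k=1}^N|x_k-y_k|^p .
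$$

We drop the arguments and write $W=W_1$.

Let $(U_k)$ and $(V_k)$ be the arrival times of two independent unit-rate Poisson processes, and let $F_k$ be the distribution function of $U_k$. Independent spike trains with constant rates are realized as $x_k=U_k/\lambda_1$ and $y_k=V_k/\lambda_2$. At unit rates,

$$
\mathbb E|U_k-V_k|^p=\frac{\Gamma(p+1)\Gamma(k+p/2)}{\Gamma(1+p/2)\Gamma(k)},\qquad C_{N,p}:=\mathbb E[W_p^p]=\frac{\Gamma(p+1)\Gamma(N+1+p/2)}{\Gamma(2+p/2)\,N!}.\tag{2}
$$

The first formula appears in Kapelko (2015) for integer $p$, and Appendix A.1 derives both. Throughout, $r\ge1$ and $\lambda>0$, and the *rate gap* is $|\log(\lambda_2/\lambda_1)|$.

## 3 Sharp Encoding of Rate and Support Differences

We begin with constant rates, then add a support shift, and finally let the rates vary in time.

### 3.1 Encoding of Rate Differences

By symmetry, equal rates are a stationary point of the expected cost on every curve $H_r=\lambda$. Our main result decides when this point is a minimum.

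**Theorem 3.1.** *Let $N\ge1$, $p\ge1$, and*

$$
r_{N,p}=\frac{(p+2)(2N+p+2)}{p+4}.
$$

*If $r\le r_{N,p}$, then on the curve $H_r(\lambda_1,\lambda_2)=\lambda$ the cost $\mathbb E[W_p^p]$ is a strictly increasing function of the rate gap. In particular,*

$$
\mathbb E[W_p^p]\ \ge\ C_{N,p}\,H_r(\lambda_1,\lambda_2)^{-p},\tag{3}
$$

*with equality only if $\lambda_1=\lambda_2$. If $r>r_{N,p}$, equal rates are a strict local maximum on the curve. The same dichotomy holds for $\mathbb E|x_k-y_k|^p$, with threshold $2k+p$.*

**Proof.** See Appendix A.2. $\square$

The minimization statement of Jang et al. is the case $p=r=1$. Their exponent can thus be raised to $3$ already for one spike, and to $(6N+9)/5$ for $N$ spikes.

**Removing the constraint.** Since $H_r\le2^{1/r}\lambda_1$, inequality (3) shows that no choice of $\lambda_2$ brings the cost below $2^{-p/r_{N,p}}$ times its value at $\lambda_2=\lambda_1$. This factor tends to one, whereas $r=1$ gives only $2^{-p}$. Minimizers of sample Wasserstein losses are known to be biased in general (Bellemare et al. 2017). Here the bias can be located.

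**Proposition 3.2.** *For fixed $\lambda_1$, the cost $\mathbb E[W_p^p]$ has a unique minimizer $\lambda_2^*$. It satisfies $\lambda_2^*>\lambda_1$ and*

$$
\frac{\lambda_2^*}{\lambda_1}=1+\frac{p+4}{(p+2)N}+O_p(N^{-2}),
$$

*where the implied constant depends only on $p$.*

**Proof.** See Appendix A.3. $\square$

**Beyond expectations.** The ordering also holds for the entire distribution of the distance.

**Theorem 3.3.** *Restrict the rates to the curve $H_r(\lambda_1,\lambda_2)=\lambda$.*

*(a) If $r\le2k-1$, then $\mathbb P(|x_k-y_k|>t)$ is nondecreasing in the rate gap for every $t>0$. If $r>2k-1$, then for some $t$ it is not minimized at equal rates.*

*(b) The same dichotomy holds for $\mathbb P(W_p>t)$, with threshold $1$, for all $N$ and $p\ge1$.*

**Proof.** See Appendix A.4. $\square$

Part (a) strengthens the earlier result in two ways at once. It covers every nondecreasing transport cost, and for $k\ge2$ it does so with a larger exponent.

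### 3.2 Encoding of Support Differences

Now replace $x_k$ by $x_k+\Delta t$. A shift can hide part of a rate difference, since a slower train that starts earlier stays close to a faster one. Let $r^{\rm sh}_{N,p}$ be the largest $r$ for which (3) holds for all rates and all $\Delta t\in\mathbb R$.

**Theorem 3.4.** *For every $p\ge1$,*

$$
1\le r^{\rm sh}_{N,p}\le r_{N,p}-\frac{p(2N+p)}{p+2},\qquad\lim_{N\to\infty}\frac{r^{\rm sh}_{N,p}}N=\frac8{(p+2)(p+4)}.
$$

**Proof.** See Appendix A.5. $\square$

The threshold therefore remains linear in $N$. Asymptotically, the least favorable shift multiplies it by $4/(p+2)^2$.

### 3.3 Time-Varying Rates

Let $\mu(t)$ and $\nu(t)$ be locally integrable rates with infinite total integral. We assume that each vanishes before its own onset time and is positive almost everywhere afterwards. Let $m,n$ be the cumulative rates, and let $a=m^{-1}$ and $b=n^{-1}$ on $[0,\infty)$. Then $x_k=a(U_k)$ and $y_k=b(V_k)$.

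We compare the two rates at equal expected counts, setting

$$
H_r(u)=H_r\big(\mu(a(u)),\nu(b(u))\big).
$$

The function $c=(a+b)/2$ satisfies $c'=1/H_1$. Fixing the harmonic mean thus fixes $c$ up to a translation.

**Proposition 3.5.** *Suppose that $x_N$ and $y_N$ have finite $p$-th moments. Among pairs with a given function $H_1(\cdot)$, the cost $\mathbb E[W_p^p]$ is minimized exactly when $\mu=\nu$ almost everywhere. Moreover, for $k\le N$,*

$$
\mathbb E|x_k-y_k|=\int_0^\infty\frac{2F_k(u)(1-F_k(u))}{H_1(u)}\,du+\int_{\mathbb R}\big(F_k(m(t))-F_k(n(t))\big)^2dt.\tag{4}
$$

*For every $r>1$, the minimization statement fails under the constraint $H_r(\cdot)\equiv\lambda$.*

**Proof.** See Appendix A.6. $\square$

Identity (4) is the Cramér, or energy-distance, identity (Székely and Rizzo 2013) written in the count variable. It explains the role of the harmonic mean, which alone determines the first term.

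The threshold is thus of order $N$ for constant rates and equal to $1$ for arbitrary rates. The next result connects these extremes. Put $L=N/J$. We say that a pair of rates *has $J$ pieces* if $\mu\circ a$ and $\nu\circ b$ are constant on $[(j-1)L,jL)$ for each $1\le j<J$, and on $[(J-1)L,\infty)$. The onset times are arbitrary.

**Theorem 3.6.** *There are absolute constants $0<c_1<c_2$ such that the following hold for all integers $N,J\ge1$.*

*(a) If $r\le1+c_1N/J^2$, every pair with $J$ pieces and $H_r(\cdot)\equiv\lambda$ satisfies $\mathbb E[W]\ge C_{N,1}/\lambda$.*

*(b) If $r\ge1+c_2N/J^2$, some such pair satisfies $\mathbb E[W]<C_{N,1}/\lambda$.*

**Proof.** See Appendix A.7. $\square$

The exponent is large precisely when each rate persists for many more than $\sqrt N$ spikes.

## 4 Worked Examples

Two cases can be computed independently of our proofs. Take $1/\lambda_1=1+\theta$ and $1/\lambda_2=1-\theta$, so that

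$$
\frac1{H_r}=M_r(\theta):=\Big(\frac{(1+\theta)^r+(1-\theta)^r}2\Big)^{1/r}=1+\frac{r-1}2\theta^2+O(\theta^4).\tag{5}
$$

**Two spikes.** For $N=2$, the binomial formula of Jang et al. gives $\mathbb E[W]=\frac54+2\theta^2-\frac14\theta^4$. The bound with $r=1$ is $\frac54$. Ours, with $r=21/5$, is $\frac54+2\theta^2+O(\theta^4)$.

**Quadratic cost.** The first two moments of the gamma law give

$$
\mathbb E[W_2^2]=(N+1)\Big(1+\frac{4N+5}3\theta^2\Big)+2(N+1)\theta\,\Delta t+\Delta t^2 .
$$

At $\Delta t=0$ this agrees with $r_{N,2}=(4N+8)/3$. The minimum over $\Delta t$ is $(N+1)(1+\frac{N+2}3\theta^2)$. The two-point inequality $M_r(\theta)^2\le1+(r-1)\theta^2$ for $r\ge2$ (Bonami 1970), together with (5), then gives $r^{\rm sh}_{N,2}=(N+5)/3$. So the upper bound in Theorem 3.4 is attained for $p=2$ and every $N$.

## 5 Conclusion

For constant rates, we have determined exactly which power means make equal rates minimize the expected Wasserstein cost, at every sample size and for every $p\ge1$. The admissible exponent grows linearly with the sample size, and this growth survives support shifts and slow changes in rate. Two thresholds are known less precisely. With shifts and $p\ne2$ we have only the leading term. For $J$ pieces we have only the order of magnitude, and only for $p=1$.

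## A Derivations and Proofs

### A.1 Preliminary Computations

Write $\lambda_1=\lambda_0e^{-s}$, $\lambda_2=\lambda_0e^s$ and $\theta=\tanh s$. By symmetry we take $s\ge0$ unless stated otherwise. Then

$$
H_r=\lambda_0\cosh(rs)^{-1/r},\qquad M_r(\theta)=\frac{\cosh(rs)^{1/r}}{\cosh s}.\tag{6}
$$

**Weights.** The variable $U_k-V_k$ has characteristic function $(1+t^2)^{-k}$. It is therefore distributed as $\sqrt{2U_k}$ times an independent standard normal variable. With the duplication formula, this gives the first identity in (2). The second follows from the telescoping sum

$$
\sum_{k=1}^N\frac{\Gamma(k+\beta)}{\Gamma(k)}=\frac{\Gamma(N+\beta+1)}{(\beta+1)\Gamma(N)},\qquad\beta>-1.\tag{7}
$$

Let $w_k\propto\mathbb E|U_k-V_k|^p$ be probability weights on $\{1,\dots,N\}$. Applying (7) with $\beta=p/2$ and $\beta=p/2\pm1$ gives

$$
\sum_kw_k(2k+p)=r_{N,p},\qquad\sum_k\frac{w_k}{2k+p-2}=\frac1{\delta_{N,p}},\quad\text{where }\delta_{N,p}=\frac{p(2N+p)}{p+2}.\tag{8}
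$$

In particular, $\bar k:=\sum_kkw_k=1+(N-1)\frac{p+2}{p+4}\ge\frac35N$.

**A differential equation.** The variables $S_k=U_k+V_k$ and $B_k=(U_k-V_k)/S_k$ are independent. The first is gamma with shape $2k$, and the second has density proportional to $(1-x^2)^{k-1}$ on $(-1,1)$. Define

$$
f_k(\eta)=\frac{\mathbb E|B_k+\eta|^p}{\mathbb E|B_k|^p}.
$$

This function is even and convex on $\mathbb R$, smooth on $(-1,1)$, and has $f_k(0)=1$.

Let $\phi(y)=|y|^p$ and $Y=B_k+\eta$. Integration by parts gives $\mathbb E[(1-B_k^2)\phi''(Y)]=2k\,\mathbb E[B_k\phi'(Y)]$, where $\phi''$ is twice the Dirac mass at zero if $p=1$. Substitute $B_k=Y-\eta$ and use $y\phi'=p\phi$ and $y\phi''=(p-1)\phi'$. For $|\eta|<1$ this yields

$$
(1-\eta^2)f_k''+2(k+p-1)\eta f_k'=p(2k+p-1)f_k.\tag{9}
$$

Hence $q_k=f_k'/(pf_k)$, which vanishes at $0$ and is nonnegative on $[0,1)$, satisfies

$$
(1-\eta^2)q_k'=2k+p-1-2(k+p-1)\eta q_k-p(1-\eta^2)q_k^2.\tag{10}
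$$

Since $e^sU_k-e^{-s}V_k=S_k(B_k+\theta)\cosh s$, we have

$$
g_k(s):=\frac{\mathbb E|e^sU_k-e^{-s}V_k|^p}{\mathbb E|U_k-V_k|^p}=f_k(\theta)\cosh^ps.
$$

Put $z_k=g_k'/(pg_k)=\theta+(1-\theta^2)q_k(\theta)\ge0$. Using $d\theta/ds=1-\theta^2$, equation (10) becomes

$$
z_k'=p(1-z_k^2)+2k(1-\theta z_k),\qquad z_k(0)=0.\tag{11}
$$

### A.2 Proof of Theorem 3.1

We repeatedly use the following consequence of an integrating factor. If $y(0)\ge0$ and $y'+\alpha y\ge0$ for a continuous $\alpha$, then $y\ge0$ for $s>0$. The conclusion is strict if $y(0)>0$ or if the differential inequality is strict for $s>0$.

**Step 1: monotonicity in $k$.** By (11), $e_k=1-\theta z_k$ satisfies $e_k(0)=1$ and

$$
e_k'+(p\theta+pz_k+2k\theta)e_k=(p-1)(1-\theta^2)z_k\ge0.
$$

Thus $e_k>0$. The difference $d=z_{k+1}-z_k$ vanishes at $0$ and satisfies

$$
d'+\big(p(z_{k+1}+z_k)+2k\theta\big)d=2e_{k+1}>0.
$$

So $z_k(s)$ is nondecreasing in $k$. The same holds for $g_k(s)=\exp(p\int_0^sz_k)$.

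**Step 2: the averaged equation.** Let $G=\sum_kw_kg_k$, $\tilde w_k=w_kg_k/G$, and $Z=G'/(pG)=\sum_k\tilde w_kz_k$. Equation (11) is equivalent to $g_k''=p^2g_k+2kp\,e_kg_k$. Summing over $k$ gives

$$
Z'=p(1-Z^2)+2\sum_k\tilde w_k\,k\,(1-\theta z_k).\tag{12}
$$

Step 1 and Chebyshev's sum inequality give $\sum_k\tilde w_kk\ge\bar k$. Also $\sum_k\tilde w_kkz_k\le NZ$. Writing $r_*=p+2\bar k=r_{N,p}\ge3$, we obtain

$$
Z'\ge r_*-pZ^2-2N\theta Z,\qquad Z(0)=0,\quad Z'(0)=r_*.\tag{13}
$$

We next show that $Z>T:=\tanh(r_*s)$ for all $s>0$.

**Step 3: small rate gaps.** For $0<\theta\le\frac12$,

$$
\bar kT\ge\frac{3N}5\tanh3s=\frac{3N}5\cdot\frac{3+\theta^2}{1+3\theta^2}\,\theta\ge\frac{39}{35}N\theta>N\theta .
$$

Therefore $T'=r_*-pT^2-2\bar kT^2<r_*-pT^2-2N\theta T$. Subtracting this from (13) gives

$$
(Z-T)'+\big(p(Z+T)+2N\theta\big)(Z-T)>0,
$$

so $Z>T$ in this range.

**Step 4: large rate gaps.** Direct integration gives $g_1(s)=\cosh((p+1)s)/\cosh s$, so $pz_1=(p+1)\tanh((p+1)s)-\theta$. With $t=e^{2s}$, the inequality $z_1>1$ is equivalent to

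$$
t^{p+1}+1>(p+1)(t+1).
$$

If $\theta\ge\frac12$, then $t\ge3$ and $t^p\ge1+2p$, which implies this inequality. By Step 1,

$$
Z\ge z_1>1>T\qquad\text{for }\theta\ge\tfrac12.\tag{14}
$$

**Step 5: conclusion.** On the curve $H_r=\lambda$, equation (6) gives

$$
\mathbb E[W_p^p]=C_{N,p}\lambda^{-p}\frac{G(s)}{\cosh(rs)^{p/r}}.
$$

The logarithmic derivative is $p(Z-\tanh rs)$. If $r\le r_*$, it is positive for all $s>0$. If $r>r_*$, it equals $p(r_*-r)s+o(s)$ and is negative for small $s>0$.

The argument used only that the weights are supported on $\{1,\dots,N\}$ and have mean $\bar k\ge3N/5$. Taking $N=k$ and all the weight at $k$ proves the single-spike statement, with $r_*=2k+p$. $\blacksquare$

### A.3 Proof of Proposition 3.2

For fixed $\lambda_1$ and $s\in\mathbb R$, the cost is $C_{N,p}\lambda_1^{-p}e^{-ps}G(s)$. Its derivative has the sign of $Z-1$.

The function $Z$ is odd, so $Z\le0$ for $s\le0$. By (12) and $e_k>0$, we have $Z'>0$ wherever $Z=1$. Together with (14), this shows that $Z$ crosses $1$ exactly once, at some $s_*>0$ with $\tanh s_*<\frac12$. This point is the unique minimizer.

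On $[0,s_*]$ we have $0\le Z\le1$, so (13) gives $Z'\ge2\bar k-2N\theta\ge N/5$. Hence $s_*\le5/N$. Using $\theta\le5/N$ in the same bound gives $Z'\ge2\bar k-10$.

For an upper bound, $g_k\ge1$ and $\log G\le ps$ imply

$$
\sum_k\tilde w_kk=\frac{\bar k+\sum_kw_kk(g_k-1)}G\le\bar k+N\Big(1-\frac1G\Big)\le\bar k+Nps\le\bar k+5p .
$$

So $Z'\le2\bar k+11p$ by (12). Integrating $Z'$ over $[0,s_*]$ gives $s_*=1/(2\bar k)+O_p(N^{-2})$. The claim follows from $\lambda_2^*/\lambda_1=e^{2s_*}$. $\blacksquare$

### A.4 Proof of Theorem 3.3

**Part (a).** Let $X_s=e^sU_k-e^{-s}V_k$ and $\Sigma_s=\partial_sX_s=e^sU_k+e^{-s}V_k$. Up to a constant that does not depend on $s$, their joint density is

$$
(\sigma^2-x^2)^{k-1}e^{-\sigma\cosh s+x\sinh s},\qquad\sigma>|x|.
$$

Consequently the density $\rho_s$ of $X_s$ is continuous and satisfies

$$
\rho_s(x)=e^{2x\sinh s}\rho_s(-x),\qquad\rho_s(0)=\rho_0(0)(\cosh s)^{-(2k-1)}.\tag{15}
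$$

Also, $\mathbb E[\Sigma_s\mid X_s=x]=|x|R(|x|\cosh s)$ for $x\ne0$. Here $R(\xi)$ is the mean of a variable $\tau$ with density proportional to $(\tau^2-1)^{k-1}e^{-\xi\tau}$ on $(1,\infty)$.

The function $R$ is a ratio of modified Bessel functions, for which finer bounds are known (Segura 2011). An elementary bound suffices here. Integrating the derivative of $(\tau^2-1)^{k-1/2}e^{-\xi\tau}$ gives

$$
\xi\,\mathbb E\sqrt{\tau^2-1}=(2k-1)\,\mathbb E\frac{\tau}{\sqrt{\tau^2-1}}\ge2k-1 .
$$

Jensen's inequality for $y\mapsto\sqrt{1+y^2}$ now yields $R(\xi)^2\ge1+(2k-1)^2/\xi^2$. Since $\tanh y\ge y/\sqrt{1+y^2}$ for $y\ge0$,

$$
R(\xi)\tanh(\theta\xi)\ge\Big(\frac{\theta^2\xi^2+(2k-1)^2\theta^2}{\theta^2\xi^2+1}\Big)^{1/2}\ge\min\{1,(2k-1)\theta\}\ge\tanh((2k-1)s).\tag{16}
$$

For smooth $\varphi$ with compactly supported derivative, $\partial_s\mathbb E\varphi(X_s)=\mathbb E[\varphi'(X_s)\Sigma_s]$. Hence

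$$
\partial_s\mathbb P(X_s>x)=\rho_s(x)\,\mathbb E[\Sigma_s\mid X_s=x],
$$

first weakly and then pointwise, because the right side is jointly continuous.

On the curve $H_r=\lambda$, the event $|x_k-y_k|>t$ is the event $|X_s|>t_s$, where $t_s=t\lambda\cosh(rs)^{1/r}$. Put $\xi=t_s\cosh s$. By (15),

$$
\frac d{ds}\mathbb P(|X_s|>t_s)=t_s\big(\rho_s(t_s)+\rho_s(-t_s)\big)\big(R(\xi)\tanh(\theta\xi)-\tanh rs\big).
$$

By (16), this is nonnegative when $r\le2k-1$.

Conversely, (15) shows that the density of $x_k-y_k$ at zero, divided by its value at equal rates, is

$$
\frac{\cosh(rs)^{1/r}}{(\cosh s)^{2k-1}}=1+\frac{r-(2k-1)}2s^2+O(s^4).
$$

If $r>2k-1$, this exceeds $1$ for some small $s>0$. For that $s$ and all small $t>0$, the tail probability is smaller than at equal rates.

**Part (b).** We condition on sums, in the manner of the classical peakedness comparisons. We use the following case of Anderson's theorem (1955): if $D$ is uniform on an origin-symmetric box and $\mathcal C$ is an origin-symmetric convex set, then $\mathbb P(D+\theta v\in\mathcal C)$ is nonincreasing in $\theta\ge0$ for every vector $v$.

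Let $E,E'\in\mathbb R^N$ be the vectors of interarrival times of $(U_k)$ and $(V_k)$. Given $v=E+E'$, the vector $D=E-E'$ is uniform on $\prod_i[-v_i,v_i]$. When $H_1=\lambda$, the numbers $\lambda(x_k-y_k)$ are the partial sums of $D+\theta v$. Thus $W_p$ is a fixed norm of $D+\theta v$. Applying Anderson's theorem conditionally on $v$ proves the case $r=1$.

For the converse, the increments of $(x_k-y_k)$ are independent, with a continuous density equal to $H_1/2$ at zero. So $\mathbb P(W_p\le t)\sim A(H_1t)^N$ as $t\downarrow0$, where $A>0$ depends only on $N$ and $p$. If $r>1$ and the rates differ, then $H_1>H_r=\lambda$. For small $t$ the tail probability is therefore smaller than at equal rates. $\blacksquare$

### A.5 Proof of Theorem 3.4

By scaling and symmetry, take $1/\lambda_1=1+\theta$ and $1/\lambda_2=1-\theta$ with $0\le\theta<1$. Then $x_k+\Delta t-y_k=S_k(B_k+\theta+\Delta t/S_k)$.

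Let $K$ have law $(w_k)$. Given $K$, let $S$ be gamma with shape $2K+p$ and unit scale. Absorbing the factor $S_k^p$ into the gamma density gives

$$
\Phi(\theta,\Delta t):=\frac{\mathbb E[W_p^p]}{C_{N,p}}=\mathbb Ef_K\Big(\theta+\frac{\Delta t}S\Big).
$$

Inequality (3) reads $\Phi\ge M_r(\theta)^p$. It holds for $r=1$ because $f_k\ge1$. Put $Q=2K+p-1$.

**Upper bound.** By (9), $f_k''(0)=p(2k+p-1)$. For fixed $N$, the functions $f_k(\eta)-1$ are bounded by a constant times $\eta^2+|\eta|^{\max(p,2)}$, and $\mathbb ES^{-\max(p,2)}<\infty$. Dominated convergence therefore gives

$$
\Phi(\theta,-\delta\theta)=1+\frac p2\theta^2\,\mathbb E\big[Q(1-\delta/S)^2\big]+o(\theta^2).
$$

By (8) and the negative moments of the gamma law, $\mathbb EQ=r_{N,p}-1$, $\mathbb E[Q/S]=1$ and $\mathbb E[Q/S^2]=1/\delta_{N,p}$. At $\delta=\delta_{N,p}$ the expectation above equals $r_{N,p}-1-\delta_{N,p}$. Comparison with (5) gives $r^{\rm sh}_{N,p}\le r_{N,p}-\delta_{N,p}$. Divided by $N$, this bound tends to $\kappa_p:=8/((p+2)(p+4))$.

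**Lower bound.** For $0\le\eta\le\frac12$, equation (10) gives $q_k(\eta)\le2(2k+p-1)\eta$. Substituting this back into (10) gives $q_k'(\eta)\ge(1-\varepsilon_N)(2k+p-1)$ for all $k\le N$ and $0\le\eta\le N^{-3/4}$, where $\varepsilon_N\to0$. Integrate twice, and use $f_k\ge1+\log f_k$ and the monotonicity of $f_k$ in $|\eta|$. For large $N$ we obtain

$$
f_k(\eta)\ge1+(1-\varepsilon_N)\frac p2(2k+p-1)\min\{\eta^2,N^{-3/2}\},\qquad\eta\in\mathbb R.
$$

Fix $0<\kappa<\kappa_p$ and set $A=2/\kappa$. For $0<\theta\le A/N$ and every $\Delta t$, it follows that

$$
\Phi(\theta,\Delta t)\ge1+(1-\varepsilon_N)\frac p2N\theta^2m_N,\qquad m_N=\inf_{\delta\in\mathbb R}\mathbb E\Big[\frac QN\min\Big\{\Big(1-\frac{\delta N}S\Big)^2,\frac{\sqrt N}{A^2}\Big\}\Big].
$$

By (7), $K/N$ converges in law to a variable $\zeta$ with density $(1+p/2)t^{p/2}$ on $(0,1)$. Hence $(Q/N,S/N)$ converges in law to $(2\zeta,2\zeta)$. By Skorokhod's representation we may assume almost sure convergence.

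Choose near-minimizers in the definition of $m_N$. Along a subsequence realizing $\liminf m_N$, we may assume that they converge to some $\delta\in[-\infty,\infty]$. If $\delta$ is infinite, Fatou's lemma gives $\liminf m_N=\infty$. Otherwise it gives

$$
\liminf m_N\ge\mathbb E\Big[2\zeta\Big(1-\frac\delta{2\zeta}\Big)^2\Big]\ge2\,\mathbb E\zeta-\frac2{\mathbb E[1/\zeta]}=\frac{2(p+2)}{p+4}-\frac{2p}{p+2}=\kappa_p .
$$

Let $\psi(\theta)=\inf_{\Delta t}\Phi(\theta,\Delta t)^{1/p}$. On $[0,A/N]$ we have $N\theta^2\to0$ uniformly. Since $\kappa<\kappa_p$, for all large $N$,

$$
\psi(\theta)\ge e^{\kappa N\theta^2/2},\qquad0\le\theta\le A/N.
$$

Take $r=\kappa N$. Because $M_r(\theta)\le\cosh(r\theta)^{1/r}\le e^{r\theta^2/2}$, we get $\psi\ge M_r$ on this interval.

Finally, $\Phi^{1/p}$ is a norm of an affine function of $(\theta,\Delta t)$, so $\psi$ is convex. We have $\psi(0)=1$ and $\psi(A/N)\ge1+A/N$. Convexity gives $\psi(\theta)\ge1+\theta\ge M_r(\theta)$ for $\theta\ge A/N$. Thus $r^{\rm sh}_{N,p}\ge\kappa N$ for all large $N$. $\blacksquare$

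### A.6 Proof of Proposition 3.5

Let $h=(a-b)/2$, $D=c(U_k)-c(V_k)$ and $Y=h(U_k)+h(V_k)$. Then $x_k-y_k=D+Y$. Exchanging $U_k$ and $V_k$ changes the sign of $D$ and preserves $Y$. Therefore

$$
\mathbb E|x_k-y_k|^p=\mathbb E\frac{|D+Y|^p+|D-Y|^p}2\ge\mathbb E\max(|D|,|Y|)^p\ge\mathbb E|D|^p,\tag{17}
$$

and the first inequality is an equality when $p=1$.

The right side depends only on $H_1(\cdot)$, and it is the cost when $h=0$. If $h(u)\ne0$ for some $u>0$, then $|Y|>|D|$ whenever $(U_k,V_k)$ is near $(u,u)$. The last inequality is then strict. This proves the minimization statement.

The distribution functions of $x_k$ and $y_k$ are $F=F_k\circ m$ and $\tilde F=F_k\circ n$. By independence,

$$
\mathbb E|x_k-y_k|=\int\big(F(1-\tilde F)+\tilde F(1-F)\big)=\int F(1-F)+\int\tilde F(1-\tilde F)+\int(F-\tilde F)^2 .
$$

Substituting $t=a(u)$ and $t=b(u)$ in the first two integrals on the right gives (4).

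For $r>1$, take $\lambda=1$ and fix $\theta\in(0,1)$. Give the two trains the same onset. Let $(a',b')$ alternate between $(1+\theta,1-\theta)/M_r(\theta)$ and $(1-\theta,1+\theta)/M_r(\theta)$ on intervals of length $\varepsilon$. Then $H_r(\cdot)\equiv1$, $c'=1/M_r(\theta)<1$ and $|h|\le\varepsilon$. As $\varepsilon\to0$, the cost tends to $C_{N,p}M_r(\theta)^{-p}<C_{N,p}$. $\blacksquare$

### A.7 Proof of Theorem 3.6

Take $\lambda=1$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants. Let $P_u,P_u'$ be independent Poisson variables with mean $u$. Put $\pi_i(u)=\mathbb P(P_u=i)$, which as a function of $u$ is the density of $U_{i+1}$. Define

$$
\mathcal K(u,v)=\sum_{i=0}^{N-1}\pi_i(u)\pi_i(v),\qquad\omega(u)=2\sum_{k=1}^NF_k(u)(1-F_k(u))=\mathbb E\big|\min(P_u,N)-\min(P_u',N)\big| .
$$

Use the equality in (17) for $p=1$, together with $\mathbb E|D|=\int2F_k(1-F_k)c'$. This gives $N(\mathbb E[W]-C_{N,1})=\mathcal G-\mathcal L$, with gain and loss

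$$
\mathcal G=\iint\big(|h(u)+h(v)|-|c(u)-c(v)|\big)_+\,\mathcal K(u,v)\,du\,dv,\qquad\mathcal L=\int_0^\infty(1-c')\,\omega\,du .
$$

Let $\theta_j$ be the value of $|h'|$ on piece $j$. There the constraint reads $c'M_r(\theta_j/c')=1$. Hence $\theta_j<c'\le1\le c'+\theta_j$, and in particular $c'\ge\frac12$. Let $\ell_j$ be the length of the part of piece $j$ in $[0,N+\sqrt N]$. Thus $\ell_j=L$ for $j<J$, and $\ell_J=L+\sqrt N$.

**Step 1: the loss.** Put $\eta=\theta_j/c'=\tanh s$. By (6) and the concavity of $\tanh$,

$$
1-c'\le\log M_r(\eta)=\int_0^s(\tanh r\sigma-\tanh\sigma)\,d\sigma\le(r-1)\int_0^s\frac{\sigma\,d\sigma}{\cosh^2\sigma}=(r-1)\int_0^\eta\operatorname{artanh}x\,dx.
$$

By convexity of $\operatorname{artanh}$, the last integral is at most $\eta^2\int_0^1\operatorname{artanh}x\,dx=\eta^2\log2$. So $1-c'\le\min\{\theta_j,4(r-1)\theta_j^2\}$ on piece $j$.

For $u\le N$, Cauchy–Schwarz gives $\omega(u)\le\sqrt{2N}$. With $\Lambda=(N-P_N)_+$, the memoryless property gives

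$$
\int_N^\infty\omega\le2\sum_{k=1}^N\mathbb E(U_k-N)_+=\mathbb E[\Lambda(\Lambda+1)]\le2\,\mathbb E\Lambda^2\le2N .
$$

Combining these bounds,

$$
\mathcal L\le2\sqrt N\sum_j\ell_j\min\{\theta_j,4(r-1)\theta_j^2\}.\tag{18}
$$

**Step 2: the kernel.** We claim that for $0<u\le N+\sqrt N$ and $\delta\ge0$,

$$
\int_u^{u+\delta}\mathcal K(u,v)\,dv\gtrsim\min\{1,\delta/\sqrt N\}.\tag{19}
$$

By the central limit theorem, $\gamma:=\inf_N\mathbb P(P_{N+\sqrt N}\le N-1)$ is positive. The set

$$
I=\{0\le i\le N-1:\ |i-u|\le\sqrt{2u/\gamma}\}
$$

has $|I|\lesssim1+\sqrt u$, and Chebyshev's inequality gives $\mathbb P(P_u\in I)\ge\gamma/2$. Moreover,

$$
\sum_{i\ge0}|\pi_i'(v)|=\mathbb E|P_v/v-1|\le\min\{2,v^{-1/2}\}\le\frac3{1+\sqrt v}.
$$

For $u\le v\le u+\gamma(1+\sqrt u)/12$, it follows that $\sum_{i\in I}\min\{\pi_i(u),\pi_i(v)\}\ge\gamma/4$. Cauchy–Schwarz then gives

$$
\mathcal K(u,v)\ge\frac{(\gamma/4)^2}{|I|}\gtrsim\frac1{1+\sqrt u}.
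$$

Integrating in $v$ and using $1+\sqrt u\le3\sqrt N$ proves (19).

**Step 3: the gain.** Both $h$ and $c$ are 1-Lipschitz. For $u\le v\le u+|h(u)|/2$, the positive part in $\mathcal G$ is therefore at least $|h(u)|$.

On the part of piece $j$ of length $\ell_j$, the function $h$ is affine with slope $\pm\theta_j$. So $|h|\ge\theta_j\ell_j/4\ge\theta_jL/4$ on at least half of it. With (19), this gives

$$
\mathcal G\gtrsim\int_0^{N+\sqrt N}\min\Big\{|h|,\frac{h^2}{\sqrt N}\Big\}du\gtrsim\sum_j\ell_j\min\Big\{\theta_jL,\frac{\theta_j^2L^2}{\sqrt N}\Big\}.\tag{20}
$$

**Step 4: proof of (a).** Suppose that $r-1\le c_1N/J^2=c_1L^2/N$. The minimum in (18) is at most its second entry, and also at most the geometric mean of its two entries. Since $\theta_j\le1$,

$$
\sqrt N\min\{\theta_j,4(r-1)\theta_j^2\}\le\min\Big\{2\sqrt{c_1}\,\theta_jL,\ 4c_1\frac{\theta_j^2L^2}{\sqrt N}\Big\}.
$$

For a small enough absolute constant $c_1$, (18) and (20) give $\mathcal L\le\mathcal G$.

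**Step 5: proof of (b).** For $J=1$, Theorem 3.1 applies as soon as $c_2>2$, because $r_{N,1}\le1+2N$.

For $J\ge2$, use the alternating construction of Appendix A.6 on the first $J-1$ pieces, and set $a'=b'=1$ on the last. Then $|h|\le\theta L$ and $c'\ge\frac12$ everywhere. By Stirling's formula, the density of $U_k-V_k$ is at most $\sup_u\pi_{k-1}(u)\lesssim k^{-1/2}$. Hence

$$
\mathcal G\le\sum_{k=1}^N\mathbb E\Big(2\theta L-\tfrac12|U_k-V_k|\Big)_+\lesssim\theta^2L^2\sqrt N .
$$

For fixed $0<t<1$, the central limit theorem and the bounded second moments give $\omega(Nt)/\sqrt N\to2\sqrt{t/\pi}$. Fatou's lemma and the positivity of $\omega$ then give $\int_0^{N/2}\omega\gtrsim N^{3/2}$ for all $N$. The first $J-1$ pieces cover $[0,N/2)$. By (5), for sufficiently small $\theta>0$,

$$
\mathcal L\ge\Big(1-\frac1{M_r(\theta)}\Big)\int_0^{N/2}\omega\gtrsim(r-1)\theta^2N^{3/2}.
$$

If $r-1\ge c_2L^2/N$ with a large enough absolute constant $c_2$, then $\mathcal L>\mathcal G$. $\blacksquare$
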